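# A dichotomy for limit laws of functionals of vector random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integral functionals of isotropic Gaussian vector fields with independent components and positive, regularly varying covariances. Olenko and Omari showed by an example that such a functional may have no limit law under any normalisation. We find all square-integrable functionals for which this can happen. For fixed memory exponents in the long-range regime, a limit exists for all slowly varying factors if and only if the leading polynomial of the Hermite expansion is a product of powers of linear forms in disjoint sets of variables. Otherwise, convergence is destroyed by an arbitrarily small relative change in one covariance of almost any Cauchy model. In the same regime we describe all possible sets of subsequential limits. We also show that Fisher–Snedecor sojourn measures converge only if there is a dominant component.

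## 1 Introduction

Many statistics of spatial data are integrals of a function of several independent Gaussian random fields. Examples include the volumes of excursion sets of $\chi^2$, Student and Fisher–Snedecor fields. Inference based on them uses limit theorems for growing observation windows, and the form of these theorems depends on how fast the covariances decay.

Under weak dependence the limits are normal (Breuer and Major 1983). Under long-range dependence they are multiple Wiener–Itô integrals (Rosenblatt 1961; Dobrushin and Major 1979; Taqqu 1979). In the scalar theory the covariance has the form $z^{-\alpha}L(z)$, and the slowly varying function $L$ affects the normalisation but not the limit law. Vector versions were obtained by Sánchez de Naranjo (1993), Arcones (1994) and Major (2019). Leonenko and Olenko (2014) treated Student and Fisher–Snedecor fields with identically distributed components.

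Olenko and Omari (2018) gave each component its own exponent and its own slowly varying function. They proved a reduction principle for exponents that are not too far apart, and a limit theorem for Fisher–Snedecor fields with dominant components. They also gave a Fisher–Snedecor example in which no normalisation yields a non-degenerate limit. There, the ratio of two slowly varying functions oscillates between $0$ and $\infty$.

The Hermite terms that govern the limit for general exponents were identified by Olenko and Omari (2020) and, for Hilbert space-valued sequences, by Düker et al. (2026). In the first paper the strongly dependent components share one slowly varying function. In the second the slowly varying factors tend to constants. To our knowledge, it has not been determined which functionals need restrictions of this kind.

The main result answers this question for independent isotropic components with positive, regularly varying covariances. It holds in every dimension and for every bounded window with non-empty interior. In the long-range regime the restrictions can be dropped exactly when the leading polynomial is a product of powers of linear forms in disjoint sets of variables. Thus, for equal exponents, $(\omega_1+\omega_2)(\omega_3+\omega_4)$ always gives a limit, while $\omega_1\omega_3+\omega_2\omega_4$ does not. For each polynomial not of this form we construct a counterexample with smooth covariances and almost constant slowly varying factors.

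The difficulty is that different polynomials can give the same limit law. Assaad (2026) recovers a polynomial, up to orthogonal equivalence, from joint moments at correlated Gaussian vectors, but here only the law of one random variable is available. We use its tail, which a theorem of Borell (1978) expresses through a variational problem. We then study this problem along the edges of the Newton polytope.

Section 2 introduces notation and known facts. Section 3 contains the assumptions and auxiliary results. The main result is proved in Section 4. Section 5 describes the sets of limit laws and gives applications to the reduction principle and to Fisher–Snedecor fields.

## 2 Preliminaries

Throughout, $d\ge1$, the set $\Delta\subset\mathbb R^d$ is bounded and Borel with non-empty interior, and $\Delta(r)=r\Delta$. The symbol $\|\cdot\|$ denotes Euclidean and Hilbert norms, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Constants $C,c$ may change from line to line. For $v\in\mathbb N_0^m$ and $\omega\in\mathbb R^m$ put
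$$|v|=\sum_j v_j,\qquad v!=\prod_j v_j!,\qquad \omega^v=\prod_j\omega_j^{v_j},\qquad H_v(\omega)=\prod_jH_{v_j}(\omega_j),$$
where $0^0=1$ and $H_k$ are the monic Hermite polynomials.

Let $G$ be a non-constant element of $L_2$ of the standard Gaussian measure on $\mathbb R^m$. Then
$$G=\sum_v\frac{C_v}{v!}H_v,\qquad \sum_v\frac{C_v^2}{v!}<\infty .$$
Its Hermite rank is $\kappa=\min\{|v|:v\ne0,\ C_v\ne0\}$.

For a non-zero real polynomial $Q=\sum q_v\omega^v$ and $t\in(\mathbb R\setminus\{0\})^m$ write
$$N(Q)=\sum_v q_v^2\,v!,\qquad Q_t(\omega)=Q(t_1\omega_1,\dots,t_m\omega_m),\qquad \widehat Q_t=Q_t/\sqrt{N(Q_t)}.$$
The Newton polytope of $Q$ is the convex hull of $\{v:q_v\neq0\}$.

**Definition 1.** A polynomial *splits* if it equals $c\,\ell_1^{n_1}\cdots\ell_k^{n_k}$, where $c\ne0$ and $\ell_1,\dots,\ell_k$ are non-zero real linear forms, no two of which contain the same variable.

Let $I_n(g)$ be the multiple Wiener–Itô integral of a symmetric kernel $g$ over a real Hilbert space. It is normalised so that $I_n(f^{\otimes n})=H_n(I_1(f))$ when $\|f\|=1$. We use two standard facts (see Nourdin and Peccati 2012).

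- If $F=I_n(g)$ has unit variance, then $(\mathbf E|F|^p)^{1/p}\le(p-1)^{n/2}$ for $p\ge2$.
- A vector of uncorrelated unit-variance integrals of fixed orders converges to a standard normal vector if, for each kernel of order $n$, its contractions with itself of orders $1,\dots,n-1$ tend to zero. This combines the theorems of Nualart–Peccati and Peccati–Tudor.

**Theorem 1** (Borell 1978; see also Ledoux 1990). *Let $F=I_n(g)\neq0$ and $S=\sup_{\|f\|\le1}|\langle g,f^{\otimes n}\rangle|$. Then*
$$\lim_{z\to\infty}z^{-2/n}\log\mathbf P(|F|>z)=-\tfrac12S^{-2/n}.$$

Inserting this in $\mathbf E|F|^p=p\int_0^\infty z^{p-1}\mathbf P(|F|>z)\,dz$ and using Stirling's formula gives
$$\lim_{p\to\infty}(e/p)^n\,(\mathbf E|F|^p)^{2/p}=n^nS^2 .\tag{1}$$

## 3 Assumptions and auxiliary results

Fix $\alpha=(\alpha_1,\dots,\alpha_m)\in(0,\infty)^m$.

**Assumption 1.** The components of $\eta(x)=(\eta_1(x),\dots,\eta_m(x))$, $x\in\mathbb R^d$, are independent, measurable, mean-square continuous, homogeneous isotropic Gaussian fields with zero mean and unit variance. Their covariances at distance $z>0$ are
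$$B_j(z)=z^{-\alpha_j}L_j(z)>0,$$
where the $L_j$ vary slowly at infinity.

We call such fields *admissible*. An example is the *Cauchy field* with scales $\theta\in(0,\infty)^m$, for which $B_j(z)=(1+z^2/\theta_j^2)^{-\alpha_j/2}$. We write $B^v=\prod_j B_j^{v_j}$ and $L^v=\prod_j L_j^{v_j}$. By Theorem 1.5.3 in Bingham et al. (1987), for all $\delta,z_0>0$,
$$B_j(rz)/B_j(r)\le Cz^{-\alpha_j-\delta},\qquad r\ge1,\quad 0<z\le z_0.\tag{2}$$

Put
$$K_r=\int_{\Delta(r)}G(\eta(x))\,dx,\qquad \widehat K_r=\frac{K_r-\mathbf EK_r}{\sqrt{\mathbf{Var}\,K_r}},\qquad Y_{v,r}=\int_{\Delta(r)}H_v(\eta(x))\,dx .$$
The variables $Y_{v,r}$, $v\ne0$, are uncorrelated, and
$$\mathbf{Var}\,Y_{v,r}=v!\int_{\Delta(r)^2}B^v(\|x-y\|)\,dx\,dy.\tag{3}$$
We call $K_r$ *normalisable* if, for some $a_r\in\mathbb R$ and $b_r\neq0$, the variables $(K_r-a_r)/b_r$ have a non-degenerate limit law as $r\to\infty$.

**Definition 2.** The *weight* of $v$ is $\langle\alpha,v\rangle$. Let $\gamma$ be the smallest weight of an index $v\ne0$ with $C_v\ne0$. The *leading polynomial* of $G$ is
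$$P(\omega)=\sum_{\langle\alpha,v\rangle=\gamma}\frac{C_v}{v!}\,\omega^v .$$
Its Newton polytope is denoted by $\Pi$. The *long-range regime* is the case $\gamma<d$.

Not every function $z^{-\alpha_j}L(z)$ is a covariance. The first lemma realises a prescribed slowly varying factor asymptotically.

**Lemma 1.** *Let $\ell$ be a positive continuous function on $[0,\infty)$ that varies slowly at infinity. Let $U$ have the standard gamma law with shape $a/2>0$, and put $c_\ell=\mathbf E\,\ell(U^{-1/2})$. Then*
$$B(z)=c_\ell^{-1}\,\mathbf E\big[e^{-Uz^2}\ell(U^{-1/2})\big]$$
*is a positive, decreasing, infinitely differentiable isotropic covariance in every dimension. Moreover, $B(z)\sim c_\ell^{-1}z^{-a}\ell(z)$ as $z\to\infty$. For $\ell\equiv1$ it equals $(1+z^2)^{-a/2}$.*

*Proof.* The function $B$ is a mixture of Gaussian covariances, and the mixing measure has all moments. A change of variable gives
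$$c_\ell\, z^aB(z)=\frac1{\Gamma(a/2)}\int_0^\infty e^{-y-y/z^2}y^{a/2-1}\ell(z/\sqrt y)\,dy .$$
Potter's bound $\ell(z/\sqrt y)\le C\ell(z)\max(y^\delta,y^{-\delta})$ and dominated convergence give the asymptotics. The last claim is the Laplace transform of the gamma law. ∎

The next two lemmas adapt standard arguments to arbitrary slowly varying functions.

**Lemma 2.** *If $\gamma\ge d$, then $\widehat K_r$ converges to the standard normal law for every admissible field.*

*Proof.* Since $\Delta$ contains a ball, (3) gives, for each $v\neq0$ and large $r$,
$$\mathbf{Var}\,Y_{v,r}\ge c\,r^d\int_0^{cr}B^v(z)z^{d-1}dz\ge c'r^d.\tag{4}$$
If $n_0\min_j\alpha_j>d$, then $(\max_jB_j)^{n_0}$ is integrable over $\mathbb R^d$. For $n\ge n_0$ the terms with $|v|>n$ therefore contribute at most $Cr^d\sum_{|v|>n}C_v^2/v!$ to $\mathbf{Var}\,K_r$, with $C$ independent of $n$. So it suffices to prove joint asymptotic normality of finitely many standardised $Y_{v,r}$ of weight at least $d$.

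The squared norms of the contractions of the kernel of $Y_{v,r}$ are bounded by constant multiples of finite sums of integrals
$$D_r=\int_{\Delta(r)^4}B^{v'}(\|x_1-x_2\|)B^{v''}(\|x_2-x_3\|)B^{v'}(\|x_3-x_4\|)B^{v''}(\|x_4-x_1\|)\,dx,$$
where $v'+v''=v$ and $v',v''\ne0$. We need $D_r=o((\mathbf{Var}\,Y_{v,r})^2)$. By Young's convolution inequality, the same integral over $\Delta^4$ with the functions $z^{-\beta'}$ and $z^{-\beta''}$ is finite whenever $0<\beta',\beta''<d$ and $\beta'+\beta''<3d/2$.

If $v$ has weight greater than $d$, choose such $\beta',\beta''$ below the weights of $v',v''$ and with $\beta'+\beta''>d$. Then $D_r\le Cr^{4d-2\beta'-2\beta''}=o(r^{2d})$, which is enough by (4).

If $v$ has weight $d$, choose $\beta',\beta''$ slightly above the weights of $v',v''$. By (2),
$$D_r\le Cr^{4d}B^v(r)^2=Cr^{2d}L^v(r)^2 .$$
Now use (4) and $L^v(r)=o\big(\int_1^{cr}L^v(z)z^{-1}dz\big)$; see Bingham et al. (1987, Proposition 1.5.9a). ∎

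For the rest of this section let $\gamma<d$. Variables with $\alpha_j>\gamma$ do not occur in monomials of weight $\gamma$, and we ignore them when dealing with such monomials. For the others put
$$\phi_j(x)=c_j\|x\|^{-(d+\alpha_j)/2},$$
where $c_j>0$ is chosen so that $\phi_j*\phi_j(x)=\|x\|^{-\alpha_j}$ (Stein 1970, Chapter V). For $f=(f_j)$ with $f_j\in L_2(\mathbb R^d)$ set
$$T_jf_j=\phi_j*f_j,\qquad Tf=(T_jf_j),\qquad \|f\|^2=\sum_j\|f_j\|^2 .$$

Let $W_j$ be independent real white noises on $\mathbb R^d$. For $v$ of weight $\gamma$ define the multiple integral
$$Z_v=\int'\Big[\int_\Delta\prod_j\prod_{k=1}^{v_j}\phi_j(x-y_{jk})\,dx\Big]\prod_j\prod_{k=1}^{v_j}W_j(dy_{jk}).$$
If all monomials of $Q=\sum q_v\omega^v$ have weight $\gamma$, put
$$Z(Q)=\sum_v q_vZ_v,\qquad J_Q(f)=\int_\Delta Q(Tf(x))\,dx .$$
We write $J_v$ for $J_{\omega^v}$. The $Z_v$ are uncorrelated, and
$$\mathbf EZ(Q)^2=\sigma^2N(Q),\qquad \sigma^2=\int_{\Delta^2}\|x-y\|^{-\gamma}dx\,dy .$$

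**Lemma 3.** *Let $\gamma<d$, let $\eta$ be admissible, and put $t(r)=(\sqrt{L_j(r)})_j$. If $r_k\to\infty$ and $\widehat P_{t(r_k)}\to Q$, then $\widehat K_{r_k}$ converges in law to $Z(Q)/\sigma$.*

*Proof.* There are $\gamma'\in(\gamma,d)$ and $C$ such that $B^v(z)\le Cz^{-\gamma'}$ for all $v$ of weight greater than $\gamma$. Indeed, all but finitely many of them satisfy $B^v\le(\max_jB_j)^{n_0}$. These terms contribute $O(r^{2d-\gamma'})$ to the variance. For $v$ of weight $\gamma$, (2) and (3) give
$$\mathbf{Var}\,Y_{v,r}\sim\sigma^2v!\,r^{2d-\gamma}t(r)^{2v}.$$
It remains to prove that the variables
$$r^{-d}B^v(r)^{-1/2}Y_{v,r}=\int_\Delta :\!\xi_r(x)^v\!:dx,\qquad \xi_{r,j}(x)=\frac{\eta_j(rx)}{\sqrt{B_j(r)}},$$
converge jointly in law to the $Z_v$. Here the colons denote Wick products.

Let $\psi$ be a smooth, even, compactly supported probability density, and let $\psi_\varepsilon=\varepsilon^{-d}\psi(\cdot/\varepsilon)$. Let $R_r$ be the vector of covariances of $\xi_r$. Replacing $\xi_r$ by $\xi_r*\psi_\varepsilon$ causes the mean square error
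$$v!\int_{\Delta^2}\big[R_r^v-2(R_r*\psi_\varepsilon)^v+(R_r*\psi_\varepsilon*\psi_\varepsilon)^v\big](x-y)\,dx\,dy .$$
We have $R_{r,j}(x)\to\|x\|^{-\alpha_j}$. For $0<a<d$ we also have $\|\cdot\|^{-a}*\psi_\varepsilon\le C\|\cdot\|^{-a}$ uniformly in $\varepsilon$. By (2) and dominated convergence, the error vanishes if first $r\to\infty$ and then $\varepsilon\to0$.

The same computation shows that $\int_\Delta:\!\xi^\varepsilon(x)^v\!:dx\to Z_v$ in mean square, where
$$\xi_j^\varepsilon(x)=\int(\phi_j*\psi_\varepsilon)(x-y)\,W_j(dy).$$

For fixed $\varepsilon$, the covariances of $\xi_r*\psi_\varepsilon$ converge locally uniformly to the continuous covariances of $\xi^\varepsilon$. Hence the smoothed integrals are approximated in mean square by Riemann sums, uniformly for large $r$. These sums converge jointly in law, which completes the proof. ∎

**Remark 1.** By compactness, every subsequential limit of $\widehat K_r$ is of the form given in Lemma 3. In particular, it has mean zero and variance one. If $K_r$ is normalisable, the convergence of types theorem shows that any two of these limits agree up to reflection.

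For a homogeneous polynomial $Q$ of degree $n$ with monomials of weight $\gamma$, define
$$\Lambda(Q)=\sup_{\|f\|^2\le n}J_Q(f)^2=\sup_f J_Q(f)^2e^{\,n-\|f\|^2}.\tag{5}$$
The two expressions agree by homogeneity.

**Lemma 4.** *Let $Q\ne0$ have monomials of weight $\gamma<d$.*

*(i) The functional $J_Q$ is bounded and weakly continuous on bounded sets. In particular, the supremum in (5) is attained.*

*(ii) If $Q$ has degree $n$ and $Q^{(n)}$ is its homogeneous part of that degree, then*
$$\lim_{p\to\infty}(e/p)^n(\mathbf E|Z(Q)|^p)^{2/p}=\Lambda(Q^{(n)})>0 .$$

*Proof.* Let $h_k\to0$ weakly in $L_2(\mathbb R^d)$. Split $\phi_j$ into its restrictions to a small ball about the origin and to the complement. The first part has small $L_1$ norm. The second lies in $L_2$, so its convolutions with $h_k$ are uniformly bounded and tend to zero pointwise. Thus $T_jh_k\to0$ in $L_2(\Delta)$.

By the Hardy–Littlewood–Sobolev inequality, $T_j$ is bounded from $L_2$ to $L_{2d/\alpha_j}$. Since $1\le\gamma/\alpha_j<2d/\alpha_j$, it follows that $T_j$ is compact from $L_2$ to $L_{\gamma/\alpha_j}(\Delta)$. Hölder's inequality, with $\sum_jv_j\alpha_j/\gamma=1$, gives (i).

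The kernel $g$ of $Z(Q^{(n)})$ is non-zero and satisfies $\langle g,f^{\otimes n}\rangle=J_{Q^{(n)}}(f)$. The parts of lower degree have $L_p$ norms $O(p^{(n-1)/2})$. So (ii) follows from (1). ∎

## 4 Main result

We first show that the law of $Z(\widehat P_t)$ must vary with $t$ unless $P$ splits.

**Theorem 2.** *Let $\gamma<d$. Suppose that for every even $p$ the moment $\mathbf EZ(\widehat P_t)^p$ does not depend on $t\in(0,\infty)^m$. Then $P$ splits.*

*Proof.* Let $\mathcal O$ be the set of non-zero limits of polynomials $cP_t$, where $c$ and all $t_j$ are non-zero real numbers. This set is invariant under the maps $Q\mapsto cQ_t$. It contains the part of $P$ supported on any face of $\Pi$. To see this, take $t_j=e^{s\lambda_j}$, where $\langle\lambda,\cdot\rangle$ is maximal on $\Pi$ exactly on that face, and let $s\to\infty$.

For even $p$ the ratio $\mathbf EZ(Q)^p/N(Q)^{p/2}$ is continuous in $Q\ne0$. It does not change if $Q$ is multiplied by a constant or a variable changes sign. Hence it is constant on $\mathcal O$.

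By Lemma 4(ii), all members of $\mathcal O$ have the same degree $n$. They include the monomials at the vertices of $\Pi$, so $P$ is homogeneous of degree $n$. The same lemma gives a constant $\rho>0$ such that
$$\Lambda(Q)=\rho\,N(Q)\qquad\text{for all }Q\in\mathcal O.\tag{6}$$
Below, a *maximiser* for $Q$ is an $f$ with $\|f\|^2=n$ and $J_Q(f)^2=\Lambda(Q)$.

**Step 1: vertices.** For $w$ of weight $\gamma$ let
$$s(w)=\sup\Big\{\int_\Delta|(Tf)^w|\,dx:\ \|f_j\|\le1\text{ for all }j\Big\}.$$
With $\mu_j=\|f_j\|^2$ we have
$$J_w(f)^2\le s(w)^2\mu^w .\tag{7}$$

Let $v$ be a vertex of $\Pi$ and $I=\{j:v_j>0\}$. The kernels $\phi_j$ are positive, so the supremum defining $s(v)$ can be restricted to non-negative functions. On the set $\{\mu\ge0:\sum\mu_j\le n\}$, the product $\mu^v$ is maximal only at $\mu=v$. Therefore
$$J^2:=\Lambda(\omega^v)=v^vs(v)^2=\rho\,v!,\qquad J>0,\tag{8}$$
and every maximiser for $\omega^v$ has $\|f_j\|^2=v_j$. For such a maximiser, with $|f|=(|f_j|)$,
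$$J=|J_v(f)|\le\int_\Delta|(Tf)^v|\,dx\le\int_\Delta(T|f|)^v\,dx\le J .$$
Thus $(Tf)^v$ is non-zero and of constant sign almost everywhere on $\Delta$, and $f^*=|f|$ is also a maximiser.

Differentiating the second expression in (5) at $f^*$ gives
$$\int_\Delta(Tf^*)^{v-e_i}\,T_ih\,dx=\frac{J}{v_i}\langle f_i^*,h\rangle,\qquad i\in I,\quad h\in L_2(\mathbb R^d).\tag{9}$$
Taking $h=f^*_{i'}$, we obtain
$$\langle f_i^*,f_{i'}^*\rangle>0\qquad\text{for all }i,i'\in I.\tag{10}$$

**Step 2: each edge introduces exactly one new variable.** Consider an edge from $v$ to $\bar v=v+bu$, where $b\in\mathbb N$ and $u$ has coprime integer entries. Put $w_k=v+ku$. Some entry of $u$ is odd, so $t^u$ takes all non-zero real values. Hence $\mathcal O$ contains
$$Q^\varepsilon=\omega^v+\sum_{k=1}^bc_k\varepsilon^k\omega^{w_k},\qquad \varepsilon\in\mathbb R\setminus\{0\},$$
for certain coefficients with $c_b\ne0$. Let $k_0$ be the least $k\ge1$ with $c_k\ne0$, and let $w=w_{k_0}$. By (6),
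$$J^2<\Lambda(Q^\varepsilon)=J^2+O(\varepsilon^{2k_0}),\qquad\varepsilon\to0.\tag{11}$$
We claim that $\nu:=\sum_{j\notin I}w_j$ equals $1$.

Suppose that $\nu\ge2$. Then every monomial of $Q^\varepsilon-\omega^v$ has degree at least two in the variables outside $I$. For $\|f\|^2\le n$ put $\tau=n^{-1}\sum_{j\notin I}\|f_j\|^2$. By (7), for small $\varepsilon$,
$$|J_{Q^\varepsilon}(f)|\le J(1-\tau)^{n/2}+C|\varepsilon|\tau\le J .$$
This contradicts (11).

Suppose that $\nu=0$. Then $J_w(f^*)>0$. If $c_{k_0}\varepsilon^{k_0}>0$ for one of the two signs of $\varepsilon$, evaluation at $f^*$ gives $\Lambda(Q^\varepsilon)\ge J^2+c|\varepsilon|^{k_0}$ with $c>0$ for small $\varepsilon$ of that sign. This contradicts (11).

In the remaining case $k_0$ is even and $c_{k_0}<0$. Let $f^\varepsilon$ be a maximiser for $Q^\varepsilon$. Along some sequence $\varepsilon\to0$ these converge weakly to an $f$, which is a maximiser for $\omega^v$ by Lemma 4(i) and (11). The entries of $w-v$ are even and vanish outside $I$. By Step 1, $J_w(f)$ is therefore non-zero and has the sign of $J_v(f)$. Along the sequence we eventually have
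$$|J_{Q^\varepsilon}(f^\varepsilon)|=\big|J_v(f^\varepsilon)+c_{k_0}\varepsilon^{k_0}(J_w(f)+o(1))\big|<|J_v(f^\varepsilon)|\le J,$$
again contradicting (11).

Thus $\nu=1$. It follows that $k_0=1$ and that exactly one index $j\notin I$ has $u_j\ne0$, with $u_j=1$. The same argument at $\bar v$ gives an index $i$ with $\bar v_i=0$ and $u_i=-1$. Consequently
$$c_1\ne0,\qquad w_{k,i}=b-k,\qquad w_{k,j}=k,\qquad \sum_{l\ne i,j}w_{k,l}=n-b .\tag{12}$$

**Step 3: the edge has direction $e_j-e_i$.** Let $Q=Q^1$, let $f$ be a maximiser for $Q$, and put $\mu_l=\|f_l\|^2$. If $\mu_j=0$, then $J_Q(f)=J_v(f)$, so $\Lambda(Q)\le\rho\,v!<\rho N(Q)$. This contradicts (6). Hence $\mu_j>0$, and likewise $\mu_i>0$.

By (6), the Cauchy–Schwarz inequality and (7),
$$\rho=\frac{J_Q(f)^2}{N(Q)}\le\sum_{k=0}^b\frac{s(w_k)^2\mu^{w_k}}{w_k!}.\tag{13}$$
Hölder's inequality gives $s(w_k)\le s(v)^{1-k/b}s(\bar v)^{k/b}$. The sequence $g(z)=z^z/z!$, $z\in\mathbb N_0$, is log-convex, because its successive ratios $1,2,(3/2)^2,(4/3)^3,\dots$ increase. Using (8) at both vertices, we obtain
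$$s(w_k)^2\le\frac{\rho}{g(b)}\prod_{l\ne i,j}g(v_l)^{-(1-k/b)}g(\bar v_l)^{-k/b}\le\frac{\rho}{g(b)}\prod_{l\ne i,j}\frac1{g(w_{k,l})}.$$

For $y,z\ge0$ we have $(y/z)^z\le e^{y-z}$, with equality only if $y=z$. The left side is read as $1$ when $z=0$. Substituting in (13) and using (12) gives
$$1\le\frac1{b^b}\sum_{k=0}^b\binom bk\mu_i^{b-k}\mu_j^k\prod_{l\ne i,j}\Big(\frac{\mu_l}{w_{k,l}}\Big)^{w_{k,l}}\le\Big(\frac{\mu_i+\mu_j}b\Big)^be^{\,b-\mu_i-\mu_j}\le1 .$$
So equality holds throughout. Since $\mu_i,\mu_j>0$, this forces $w_{k,l}=\mu_l$ for every $k$ and every $l\ne i,j$. Hence $u=e_j-e_i$. The two vertices have the same weight, so $\alpha_i=\alpha_j$ and $T_i=T_j$.

**Step 4: a new variable replaces at most one old variable.** Keep the vertex $v$ fixed. By Step 3, all edges at $v$ have directions $e_j-e_i$ with $i\in I$ and $j\notin I$. Write $i\to j$ if such an edge exists. The cone of a polytope at a vertex is generated by the edges at that vertex, so
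$$\Pi\subset v+\operatorname{cone}\{e_j-e_i:\ i\to j\}.\tag{14}$$

Fix $j\notin I$ and let $A=\{i:i\to j\}$. In $P$, replace $\omega_j$ by $\varepsilon\omega_j$ and set the other variables outside $I$ to zero. After division by a constant, (14) shows that we get a member of $\mathcal O$ of the form
$$R^\varepsilon=\omega^v+\varepsilon\sum_{i\in A}a_i\omega^{v-e_i+e_j}+\varepsilon^2\omega_j^2S^\varepsilon(\omega),$$
where the coefficients of $S^\varepsilon$ stay bounded as $\varepsilon\to0$. By (12), all $a_i$ are non-zero. After changing signs of the variables $\omega_i$, and of the polynomial if necessary, we may assume that all $a_i>0$. By (6),
$$\Lambda(R^\varepsilon)=J^2\Big(1+\varepsilon^2\sum_{i\in A}\frac{a_i^2}{v_i}+O(\varepsilon^4)\Big).$$

Put $h=\sum_{i\in A}a_if_i^*/v_i$. Let $f$ agree with $f^*$ except that $f_j=\varepsilon h$. Since $T_j=T_i$ for $i\in A$, (9) gives
$$J_{R^\varepsilon}(f)=J\big(1+\varepsilon^2\|h\|^2+O(\varepsilon^4)\big).$$
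Also $\|f\|^2=n+\varepsilon^2\|h\|^2$. The second expression in (5) yields
$$\Lambda(R^\varepsilon)\ge J^2\big(1+\varepsilon^2\|h\|^2+O(\varepsilon^4)\big).$$
Thus $\|h\|^2\le\sum_{i\in A}a_i^2/v_i$. On the other hand,
$$\|h\|^2=\sum_{i\in A}\frac{a_i^2}{v_i}+\sum_{\substack{i,i'\in A\\ i\ne i'}}\frac{a_ia_{i'}}{v_iv_{i'}}\langle f_i^*,f_{i'}^*\rangle .$$
By (10), $A$ has at most one element.

**Step 5: factorisation.** By Step 4, the blocks $A_i=\{i\}\cup\{j:i\to j\}$, $i\in I$, are disjoint. By (14), every monomial of $P$ has degree $v_i$ in the variables of $A_i$ and contains no variable outside the blocks. Let $\mathcal W$ be the set of all indices with these two properties. For $y\in\mathbb R^m$, the Cauchy–Schwarz inequality and the multinomial theorem give the classical bound
$$P(y)^2\le N(P)\sum_{w\in\mathcal W}\frac{y^{2w}}{w!}=\frac{N(P)}{v!}\prod_{i\in I}\Big(\sum_{j\in A_i}y_j^2\Big)^{v_i}.\tag{15}$$

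Let $f$ be a maximiser for $P$. Put $\tilde f_i=(\sum_{j\in A_i}f_j^2)^{1/2}$ for $i\in I$, and $\tilde f_l=0$ otherwise. Then $\|\tilde f\|^2\le n$. The operators in one block have the same positive kernel, so Minkowski's inequality gives
$$\Big(\sum_{j\in A_i}(T_jf_j)^2\Big)^{1/2}\le T_i\tilde f_i .$$
By (6), (15) and (8),
$$\sqrt{\rho N(P)}\le\int_\Delta|P(Tf)|\,dx\le\sqrt{N(P)/v!}\;J_v(\tilde f)\le\sqrt{\rho N(P)} .$$
Hence (15) is an equality at $y=Tf(x)$ for almost every $x\in\Delta$. At one such point $P(y)\neq0$. The equality case of the Cauchy–Schwarz inequality shows that the coefficients of $P$ are $c\,y^w/w!$, $w\in\mathcal W$. Therefore
$$P(\omega)=\frac c{v!}\prod_{i\in I}\Big(\sum_{j\in A_i}y_j\omega_j\Big)^{v_i},$$
and $P$ splits. ∎

**Theorem 3.** *For fixed $d$, $\Delta$, $\alpha$ and $G$, the following statements are equivalent.*

*(a) $K_r$ is normalisable for every admissible field.*

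*(b) $\widehat K_r$ converges to one and the same law for all admissible fields.*

*(c) The limit law of $\widehat K_r$ for the Cauchy field does not depend on the scales $\theta$.*

*(d) Either $\gamma\ge d$, or $P$ splits.*

*If (d) fails, there is an index $j$ with the following property. For Lebesgue almost every $\theta$ and every $\varepsilon>0$, the $j$th covariance of the Cauchy field can be replaced by a decreasing, infinitely differentiable covariance $B_j$ satisfying*
$$\sup_{z\ge0}\big|B_j(z)(1+z^2/\theta_j^2)^{\alpha_j/2}-1\big|\le\varepsilon,\tag{16}$$
*so that the field remains admissible and $K_r$ is not normalisable.*

*Proof.* Assume (d). If $\gamma\ge d$, then (a), (b) and (c) follow from Lemma 2.

Let $\gamma<d$ and $P=c\prod_i\ell_i^{n_i}$. All monomials of $P$ have the same weight, so the variables in any one $\ell_i$ have a common exponent. For $t\in(0,\infty)^m$,
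$$\widehat P_t=\operatorname{sgn}(c)\prod_i\frac{\ell_{i,t}^{\,n_i}}{\sqrt{n_i!}},$$
where $\ell_{i,t}$ has a unit coefficient vector and contains the same variables as $\ell_i$. The $\ell_{i,t}(W)$ are independent standard white noises. Hence the law of $Z(\widehat P_t)$ does not depend on $t$. Lemma 3 and compactness give (a), (b) and (c).

Now suppose that (d) fails. By Theorem 2 there is an even $p$ for which $M(t)=\mathbf EZ(\widehat P_t)^p$ is not constant. For the Cauchy field, $t(r)$ tends to $t^\circ=(\theta_l^{\alpha_l/2})_l$, which can be any point of $(0,\infty)^m$. By Lemma 3, (b) and (c) fail.

The function $M$ is rational. Hence, for some $j$, we have $\partial_jM(t^\circ)\ne0$ for almost every $\theta$. Fix such a $\theta$. Apply Lemma 1 with $a=\alpha_j$ and
$$\ell(z)=1+\delta\sin\log\log(e+z),\qquad0<\delta<1,$$
and put $B_j(z)=B(z/\theta_j)$. Both $\ell$ and $c_\ell$ lie in $[1-\delta,1+\delta]$, so (16) holds for small $\delta$.

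The limit points of $L_j(r)$ fill the interval $\theta_j^{\alpha_j}c_\ell^{-1}[1-\delta,1+\delta]$. So the limit points of $t(r)$ form a non-degenerate segment that contains $t^\circ$ and is parallel to the $j$th axis. The function $M$ is not constant on this segment. By Lemma 3, $\widehat K_r$ has two subsequential limits with different moments of the even order $p$. By Remark 1, $K_r$ is not normalisable. This proves the last claim and shows that (a) fails. ∎

**Remark 2.** Condition (d) does not involve the window. Statement (c) shows that the criterion matters even when no $L_j$ oscillates. In the long-range regime, only functionals with a split leading polynomial have a standardised limit law that is free of the scale parameters.

## 5 Examples and applications

Suppose first that all exponents are equal and less than $d/2$. The sojourn measure of the set $\{(\eta_1+\eta_2)(\eta_3+\eta_4)>0\}$ has leading polynomial $c(\omega_1+\omega_2)(\omega_3+\omega_4)$. It therefore converges however the $L_j$ oscillate. Factorisation into linear forms is not enough, since $\omega_1^2-\omega_2^2$ does not split.

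We next determine how large the set of limit laws can be. Let $\gamma<d$, and let $\mathcal T$ be the closure of $\{\widehat P_t:t\in(0,\infty)^m\}$. For $Q=\sum q_v\omega^v\in\mathcal T$, the numbers $q_v^2v!$ form a probability vector. This vector determines $Q$, because the signs of the coefficients are inherited from $P$. Denote its mean by
$$\pi(Q)=\sum_vq_v^2\,v!\,v .$$

For $Q=\widehat P_t$ these vectors form an exponential family with finite support and natural parameter $2\log t$. We use the standard description of such families (Barndorff-Nielsen 1978, Chapter 9; Fulton 1993, Section 4.2). The map $\pi$ is a homeomorphism from $\mathcal T$ onto $\Pi$. Moreover, $\log t\mapsto\pi(\widehat P_t)$ is a diffeomorphism from the linear space parallel to $\Pi$ onto the relative interior of $\Pi$.

For $y\in\Pi$, let $\mathcal L(y)$ be the law of $Z(\pi^{-1}(y))/\sigma$.

**Theorem 4.** *Let $\gamma<d$. A set of laws is the set of all subsequential limits of $\widehat K_r$ for some admissible field if and only if it equals $\mathcal L(E)$ for a non-empty compact connected set $E\subset\Pi$. The covariances can be chosen decreasing and infinitely differentiable.*

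*Proof.* For an admissible field the curve $r\mapsto\pi(\widehat P_{t(r)})$ is continuous. Its set $E$ of limit points as $r\to\infty$ is therefore non-empty, compact and connected. By Lemma 3 the set of limit laws is $\mathcal L(E)$.

Conversely, let $E$ be given. Let $U_k$ consist of the relative interior points of $\Pi$ at distance less than $1/k$ from $E$. These sets decrease. They are polygonally connected, because $E$ is connected and $\Pi$ is convex. Take a polygonal path whose $k$th portion stays in $U_k$, visits a finite $1/k$-net of $U_k$, and ends in $U_{k+1}$. Its set of limit points is $E$.

Lift this path to a piecewise smooth path $\tau(s)$, $s\ge0$, in the parameter $\log t$. Traverse the successive portions so slowly that $\tau'(s)\to0$. Then the functions
$$\ell_j(z)=\exp\{2\tau_j(\log(1+z))\}$$
vary slowly. Lemma 1, followed by a change of scale that removes $c_{\ell_j}$, gives covariances with $L_j\sim\ell_j$. For this field the limit points of $\pi(\widehat P_{t(r)})$ form the set $E$. ∎

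For example, let $G=\sum_{j=1}^mH_j(\omega_j)$ and $\alpha_j=\gamma/j$ with $\gamma<d$, and take $E=\Pi$. Then a single field has among its subsequential limits the normal law, a Rosenblatt-type law and Hermite-type laws of all orders up to $m$.

Theorem 4 also gives the exact range of the reduction principle in the long-range regime. Let $\widehat K_{r,\kappa}$ be the standardised sum of the terms of $K_r$ with $|v|=\kappa$. The principle states that if one of $\widehat K_r$ and $\widehat K_{r,\kappa}$ has a limit law, then the other has the same limit.

**Corollary 1.** *Let $\gamma<d$. The reduction principle holds for every admissible field if and only if $P$ is homogeneous of degree $\kappa$.*

*Proof.* Sufficiency follows from the variance estimates in the proof of Lemma 3. If the condition fails, $\Pi$ has a vertex $v$ with $|v|>\kappa$. Take $E=\{v\}$ in Theorem 4. By Lemma 4(ii), the $L_p$ norms of the limit of $\widehat K_r$ grow like $p^{|v|/2}$. Those of any limit of $\widehat K_{r,\kappa}$ are at most $(p-1)^{\kappa/2}$. ∎

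When the strongly dependent components share a slowly varying function, sufficiency is essentially Theorem 3 of Olenko and Omari (2020). The example $G=\omega_1+H_2(\omega_2)$ with $\alpha_1=2\alpha_2<d$ shows that the inequality between the exponents in Theorem 2 of Olenko and Omari (2018) must be strict, as it is in their Lemma 2.

Finally, let $1\le k<m$ and $a>0$. Let $K_r$ be the volume of the part of $\Delta(r)$ on which the Fisher–Snedecor field
$$F_{k,m-k}(x)=\frac{(\eta_1^2(x)+\dots+\eta_k^2(x))/k}{(\eta_{k+1}^2(x)+\dots+\eta_m^2(x))/(m-k)}$$
exceeds $a$. Put $\alpha_*=\min_j\alpha_j$ and $D=\{j:\alpha_j=\alpha_*\}$.

Following Olenko and Omari (2018), call $\eta_j$ *dominant* if $j\in D$ and $L_i(r)/L_j(r)$ has a finite limit for every $i\in D$. (Their Definition 4 prints the inequality between exponents in the opposite direction, but their proof and simulations use the smallest exponent.)

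**Theorem 5.** *Let $\eta$ be admissible and $\alpha_*<d/2$. The Fisher–Snedecor sojourn measure is normalisable if and only if $\eta$ has a dominant component.*

*Proof.* The function $G$ is even in each variable, so $C_v=0$ unless all entries of $v$ are even. Put $\beta_j=1/k$ for $j\le k$ and $\beta_j=-1/(m-k)$ for $j>k$. By Leonenko and Olenko (2014), $C_{2e_j}=2c\beta_j$ with a constant $c>0$. Thus
$$\gamma=2\alpha_*,\qquad P_{t(r)}=c\sum_{j\in D}\beta_jL_j(r)\,\omega_j^2 .$$
Consequently $\widehat P_{t(r)}$ converges if and only if there is a dominant component. In that case Lemma 3 gives a non-degenerate limit.

Conversely, suppose that $K_r$ is normalisable. Each limit point $Q=\sum_{j\in D}q_j\omega_j^2$ of $\widehat P_{t(r)}$ gives the subsequential limit $\sigma^{-1}\sum_{j\in D} q_jZ_{2e_j}$. The $Z_{2e_j}$ are independent and identically distributed. Their cumulant of order $p\ge2$ is
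$$2^{p-1}(p-1)!\int_{\Delta^p}\big(\|x_1-x_2\|\cdots\|x_p-x_1\|\big)^{-\alpha_*}dx>0 .$$
By Remark 1, all limit points therefore have the same even power sums $\sum_j q_j^{p}$. These determine the numbers $|q_j|$ up to order. The set of limit points is thus finite. It is also connected, so it consists of one point. ∎

Theorem 5 of Olenko and Omari (2018) gives sufficiency under a spectral assumption and the condition $\max_j\alpha_j\le\frac32\alpha_*$. Neither is needed, whereas dominance cannot be weakened. In particular, consider their second simulation case, where $d=2$ and $\alpha=(0.1,0.5,0.9)$. Here $D=\{1\}$, so the reduction principle holds and the limit is a single Rosenblatt-type variable.

## 6 Conclusions

For independent isotropic components with positive, regularly varying covariances, the failure of convergence found by Olenko and Omari is a general feature of the long-range regime. It occurs for some admissible field whenever the leading polynomial does not split, and never when it does. The possible sets of limit laws are the images of compact connected subsets of the Newton polytope.

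For one given field, we obtained an explicit necessary and sufficient condition for convergence only in the Fisher–Snedecor case. A criterion for general $G$ would require knowing which points of $\Pi$ give the same law. Cross-correlated components and covariances that change sign are not treated here.
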